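# The extended Smale α-theory without reflexivity: counterexamples and sharp thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li and Ng proved that a conic inequality $F\ge_C0$ on a reflexive Banach space is solvable if $F$ satisfies the weak γ-condition and its α-number is at most $3-2\sqrt2$. We study how far reflexivity can be relaxed. On every space containing $\ell^1(\mathfrak c)$, such as $L^\infty[0,1]$, no positive constant works, even for entire equations with injective derivatives and with γ-type bounds up to any prescribed finite order. If the derivatives of all orders satisfy local bounds of this type, however fast the bounds grow, then every constant below $3-2\sqrt2$ works on every Banach space. Under the weak γ-condition alone, the optimal constant of a representable space is $0$ if the space contains $\ell^1(\mathfrak c)$, and $3-2\sqrt2$ otherwise. The least density of a Banach space whose constant is below $3-2\sqrt2$ is the covering number of the Lebesgue null ideal.

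*Keywords:* Extended Newton method; Conic inequality; Weak γ-condition; Nonreflexive Banach space

## 1. Introduction

This paper concerns the range of validity of point estimates for the problem
$$F(x)\ge_C0,\qquad\text{that is,}\qquad F(x)\in C. \tag{1.1}$$
Here $X\neq\{0\}$ and $Y$ are real Banach spaces, $C\subseteq Y$ is a closed convex cone, and $F$ is a $C^2$ map from an open ball $\mathbf B(x_0,R)\subseteq X$ into $Y$. Equations correspond to $C=\{0\}$.

For analytic equations with invertible derivative, Smale's α-theory [19] certifies the convergence of Newton's method from data at the starting point. Wang and Han [23,24] found the optimal constants and replaced analyticity by a bound on the second derivative; see also [22]. For (1.1), Robinson [16] proposed to move from $x$ by a shortest vector of
$$\mathfrak D(x):=\{d\in X:\ F(x)+F'(x)d\in C\}.$$
Write $\|D\|:=\inf\{\|d\|:d\in D\}$, with $\|\emptyset\|=+\infty$. Robinson's extended Newton method is the case $\theta=1$ of the following scheme.

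**Algorithm $\mathbf A_\theta(x_0)$.** Given $x_n$, choose $d_n\in\mathfrak D(x_n)$ with $\|d_n\|\le\theta\|\mathfrak D(x_n)\|$, and put $x_{n+1}:=x_n+d_n$.

Robinson assumed that the convex process $T_{x_0}d:=F'(x_0)d-C$ is surjective. Li and Ng [10] obtained an α-theory that needs neither surjectivity nor a closed range. To state it, put
$$T_{x_0}^{-1}y:=\{d:\ F'(x_0)d-y\in C\},\qquad \xi:=\|T_{x_0}^{-1}(-F(x_0))\|,$$
$$\|T_{x_0}^{-1}F^{(k)}(x)\|:=\sup\{\|T_{x_0}^{-1}(F^{(k)}(x)(u_1,\dots,u_k))\|:\ \|u_i\|\le1\}.$$
Let $\gamma>0$ and $R\le1/\gamma$. The *weak γ-condition* holds on $\mathbf B(x_0,R)$ if
$$\|T_{x_0}^{-1}F''(x)\|\le\frac{2\gamma}{(1-\gamma\|x-x_0\|)^3}\qquad\text{for all }x\in\mathbf B(x_0,R). \tag{1.2}$$
When the α-number $a=\gamma\xi$ is at most $3-2\sqrt2$, set
$$r(\gamma,\xi):=\frac{1+a-\sqrt{(1+a)^2-8a}}{4\gamma},\qquad q(a):=\frac{1-a-\sqrt{(1+a)^2-8a}}{1-a+\sqrt{(1+a)^2-8a}}.$$
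By [10, Theorem 1.1], if $X$ is **reflexive**, $\gamma\xi\le3-2\sqrt2$, and (1.2) holds with $R>r(\gamma,\xi)$, then $\mathbf A_1(x_0)$ converges to a solution within distance $r(\gamma,\xi)$ of $x_0$.

Related convergence theorems under Lipschitz-type and majorant conditions appear in [2,8]. Error bounds and perturbation results are given in [9,11], and in [21] under a center-Lipschitz condition. We know of no earlier work that decides whether reflexivity is needed for solvability under (1.2) alone.

One use of reflexivity is plain. By James's theorem [4], every nonreflexive space carries a scalar affine equation with no shortest Newton step. Taking $\theta>1$ removes this difficulty, and one might expect that nothing else is lost. We show that the solution itself can disappear.

Define $\alpha(X)$ as the supremum of all $a\ge0$ with the following property: for every $Y$, $C$, $\gamma$, $x_0$ and every $C^2$ map $F$ satisfying (1.2) on $\mathbf B(x_0,1/\gamma)$ with $\gamma\xi\le a$, problem (1.1) has a solution in that ball. This number refers to no algorithm. The usual scalar example gives $\alpha(X)\le3-2\sqrt2$ (Remark 2.1), and [10] gives equality for reflexive $X$.

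Our first result is a counterexample. We write $\mathfrak c$ for the cardinality of the continuum, and "contains" means "contains an isomorphic copy of". A map is *entire* if it is the sum of a power series with infinite radius of convergence.

**Theorem 1.1.** *Suppose that $X$ contains $\ell^1(\mathfrak c)$. Let $m\ge2$ be an integer and let $\xi\in(0,1)$. There are a Banach space $Y$ and an entire map $F:X\to Y$ with the following properties.*

(i) *All the operators $F'(x)$ are injective and have the same range. This range contains $F(0)$, and $\|F'(0)^{-1}F(0)\|=\xi$.*

(ii) *$\|F'(0)^{-1}F^{(k)}(x)\|\le1$ for all $x\in X$ and $2\le k\le m$.*

(iii) *$F$ has no zero, and Newton's method started at $0$ has no second step.*

*In particular, $\alpha(X)=0$.*

The theorem applies to $\ell^\infty$, $L^\infty[0,1]$, $W^{1,\infty}(0,1)$, the Hölder spaces on $[0,1]$, $BV[0,1]$, and the space of measures on $[0,1]$.

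The next theorem shows that neither the finiteness of $m$ nor the choice of space is accidental. Following Godefroy and Talagrand [3], call $X$ *representable* if it is isomorphic to a closed subspace of $\ell^\infty$ that is an analytic (Suslin) subset of $\mathbb R^{\mathbb N}$. Separable spaces and their duals are representable. Let $\operatorname{cov}(\mathcal N)$ be the least number of Lebesgue null sets that cover $\mathbb R$; thus $\aleph_1\le\operatorname{cov}(\mathcal N)\le\mathfrak c$. A family of sets *generates* a Banach space if its union has dense linear span.

**Theorem 1.2.** *Let $F$ be $C^2$ and satisfy (1.2) on $\mathbf B(x_0,R)$, where $\gamma\xi<3-2\sqrt2$ and $r(\gamma,\xi)<R\le1/\gamma$. Assume one of the following.*

(a) *$F$ is $C^\infty$, and for each $k\ge3$ the function $x\mapsto\|T_{x_0}^{-1}F^{(k)}(x)\|$ is locally bounded on $\mathbf B(x_0,R)$.*

(b) *$X$ is representable and does not contain $\ell^1(\mathfrak c)$.*

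(c) *$X$ is a closed subspace of a Banach space generated by fewer than $\operatorname{cov}(\mathcal N)$ weakly compact sets.*

*Then (1.1) is solvable and $\operatorname{dist}(x_0,F^{-1}(C))\le r(\gamma,\xi)$.*

*Moreover, let $\theta>1$ satisfy $\theta^2\gamma\xi<3-2\sqrt2$ and $r(\theta\gamma,\theta\xi)<R$. Then Algorithm $\mathbf A_\theta(x_0)$ can always be continued, and every sequence it generates converges to a solution $x^*$. With $q:=q(\theta^2\gamma\xi)<1$,*
$$\|x_{n+1}-x_n\|\le q^{2^{n-1}}\|x_n-x_{n-1}\|,\qquad \|x_n-x^*\|\le q^{2^n-1}\,r(\theta\gamma,\theta\xi)\qquad(n\ge1). \tag{1.3}$$

Condition (a) restricts neither the space nor the growth of the bounds in $k$. Condition (c) covers all separable spaces and all weakly compactly generated spaces, among them $C[0,1]$, $c_0(\Gamma)$, and $L^1(\mu)$ for σ-finite $\mu$.

The cardinal in (c) is optimal. A *triangular system of length $\kappa$* in $X$ is a pair of bounded families $(u_\beta)_{\beta<\kappa}\subseteq X$ and $(f_\delta)_{\delta<\kappa}\subseteq X^*$ such that
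$$f_\delta(u_\beta)=1\ \text{ if }\delta\le\beta,\qquad f_\delta(u_\beta)=0\ \text{ if }\delta>\beta .$$
By a theorem of Pták [15], a system of length $\omega$ exists exactly when $X$ is nonreflexive. A sufficiently long one destroys the α-theory.

**Theorem 1.3.** *If $X$ has a triangular system of length $\operatorname{cov}(\mathcal N)$, then $\alpha(X)=0$. This is witnessed by conic inequalities that are defined by entire maps and have no solution in $X$.*

These theorems determine $\alpha(X)$ in several classes of spaces. Below, $C[0,\kappa]$ is the space of continuous functions on the ordinal interval.

**Corollary 1.1.**

(i) *If $X$ is representable, then $\alpha(X)=0$ when $X$ contains $\ell^1(\mathfrak c)$, and $\alpha(X)=3-2\sqrt2$ otherwise. For $X=E^*$ with $E$ separable, the first case occurs exactly when $E$ contains $\ell^1$.*

(ii) *For an infinite cardinal $\kappa$, both $\alpha(\ell^1(\kappa))$ and $\alpha(C[0,\kappa])$ equal $3-2\sqrt2$ if $\kappa<\operatorname{cov}(\mathcal N)$, and equal $0$ otherwise. The least density of a Banach space with $\alpha(X)<3-2\sqrt2$ is $\operatorname{cov}(\mathcal N)$.*

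(iii) *If ZFC is consistent, it does not decide whether $\alpha(\ell^1(\aleph_1))$ is $0$ or $3-2\sqrt2$.*

In contrast, the analytic point estimate [10, Theorem 1.2] extends to every Banach space, with strict inequalities and nearly shortest steps.

**Corollary 1.2.** *Let $X$ be any Banach space and let $F$ be analytic on $\mathbf B(x_0,R)$. Suppose that $\|T_{x_0}^{-1}F^{(k)}(x_0)\|\le k!\,\gamma^{k-1}$ for all $k\ge2$, that $\gamma\xi<3-2\sqrt2$, and that $r(\gamma,\xi)<R\le1/\gamma$. Then the conclusions of Theorem 1.2 hold. If also $\theta^2\gamma\xi\le(13-3\sqrt{17})/4$, then $q\le\frac12$ in (1.3).*

All these results turn on whether a bound for $\|T_{x_0}^{-1}g(t)\|$ can be integrated along a continuous curve $g$. For reflexive $X$ this is [8, Lemma 2.1]. The closest work beyond that case belongs to vector integration. When $C=\{0\}$ and $F'(x_0)$ is injective, the question is related to integration against a total set of functionals, studied by Rodríguez [18]. Limits of integral sums in a large class of weakly compactly generated spaces are constructed in [6]. The proof of Theorem 1.1 starts from the familiar nonintegrable function $t\mapsto e_t\in\ell^1([0,1])$ (cf. [5, Appendix]). Other borrowed ideas are credited where they are used.

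Section 2 collects the tools. Theorem 1.1 is proved in Section 3, and Theorem 1.2 and Corollary 1.2 in Section 4. Section 5 contains the proofs of Theorem 1.3 and Corollary 1.1.

## 2. Preliminaries

We write $B_X$ for the closed unit ball, $\lambda$ for Lebesgue measure, $\mathbb N=\{1,2,\dots\}$, and $C^\circ:=\{y^*\in Y^*:y^*\le0\text{ on }C\}$. Thus $y\in C$ if and only if $y^*(y)\le0$ for all $y^*\in C^\circ$. Put
$$A:=F'(x_0),\qquad p(y):=\|T_{x_0}^{-1}y\|=\inf\{\|d\|:\ Ad-y\in C\}.$$
The function $p:Y\to[0,+\infty]$ is sublinear.

**Lemma 2.1.** *If $y=\sum_{j\ge0}y_j$ converges in $Y$, then $p(y)\le\sum_jp(y_j)$.*

**Proof.** We may assume that the right side is finite. Given $\varepsilon>0$, choose $d_j$ with $Ad_j-y_j\in C$ and $\|d_j\|\le p(y_j)+\varepsilon2^{-j}$. Then $d:=\sum_jd_j$ exists, $Ad-y\in C$, and $\|d\|\le\sum_jp(y_j)+2\varepsilon$. □

The next lemma is the usual Neumann series argument for convex processes (cf. [8,16]).

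**Lemma 2.2.** *Let $E:X\to Y$ be a bounded operator with $p(-Eu)\le c\|u\|$ for all $u$, where $0\le c<1$. Then, for every $y\in Y$,*
$$\inf\{\|d\|:\ (A+E)d-y\in C\}\le\frac{p(y)}{1-c}.$$

**Proof.** Assume $p(y)<\infty$, and let $c<c'<1$ and $\varepsilon>0$. Choose $u_0$ with $Au_0-y\in C$ and $\|u_0\|\le p(y)+\varepsilon$. Then choose successively $u_{j+1}$ with $Au_{j+1}+Eu_j\in C$ and $\|u_{j+1}\|\le c'\|u_j\|$, taking $u_{j+1}=0$ if $u_j=0$. Adding the inclusions shows that $d:=\sum_ju_j$ satisfies $(A+E)d-y\in C$. Also $\|d\|\le(p(y)+\varepsilon)/(1-c')$. □

For $\gamma,\xi>0$, the majorizing function is
$$\phi_{\gamma,\xi}(t):=\xi-t+\frac{\gamma t^2}{1-\gamma t}\qquad(t<1/\gamma).$$
Its first two derivatives are $-2+(1-\gamma t)^{-2}$ and $2\gamma(1-\gamma t)^{-3}$.

**Lemma 2.3** (cf. [22]). *Let $0<\gamma\xi<3-2\sqrt2$, $r=r(\gamma,\xi)$ and $q=q(\gamma\xi)$. Then $r<1/\gamma$ and $\phi_{\gamma,\xi}'<0$ on $[0,r]$. The Newton sequence $t_0=0$, $t_1=\xi,\dots$ of $\phi_{\gamma,\xi}$ increases strictly to $r$, and for $n\ge1$,*
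$$r-t_n\le q^{2^n-1}r,\qquad t_{n+1}-t_n\le q^{2^{n-1}}(t_n-t_{n-1}).$$
*Moreover, $q\le\frac12$ exactly when $\gamma\xi\le(13-3\sqrt{17})/4$.*

**Proof.** These facts are known; we derive the two estimates in the form needed here. Let $\hat r$ be the larger zero of $\phi_{\gamma,\xi}$ and put $\eta:=r/\hat r$, so that $0<q<\eta<1$. The closed formula of [22] reads
$$r-t_n=(\hat r-r)\frac{w_n}{1-w_n},\qquad w_n:=\eta\,q^{2^n-1}.$$
The first estimate follows from $w_n\le\eta$. For the second, put $Q:=q^{2^{n-1}}$ and $w:=w_{n-1}\ge Q$. Then $w_n=wQ$ and $w_{n+1}=wQ^3$, so
$$\frac{t_{n+1}-t_n}{t_n-t_{n-1}}=Q\,\frac{(1+Q)(1-w)}{1-wQ^3}\le Q\,\frac{1-Q^2}{1-wQ^3}\le Q.\qquad\square$$

**Remark 2.1.** Take $\ell\in X^*$ of norm one, $C=\{0\}\subset\mathbb R$, $x_0=0$ and $F=\phi_{\gamma,\xi}\circ\ell$. Then $p(y)=|y|$, and (1.2) holds on $\mathbf B(0,1/\gamma)$. If $3-2\sqrt2<\gamma\xi<3+2\sqrt2$, then $F$ has no zero. Hence $\alpha(X)\le3-2\sqrt2$ for every $X$.

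Both counterexamples use the following curve. Let $H$ be the complex space $\ell^2(\mathbb Z)$, regarded as a real Hilbert space, and put
$$G(t):=\Big(\frac{e^{int}}{|n|!}\Big)_{n\in\mathbb Z}\in H\qquad(t\in\mathbb R). \tag{2.1}$$
It is entire, because $\sum_k\|G^{(k)}(0)\|s^k/k!\le\sum_ne^{|n|s}/|n|!<\infty$ for all $s>0$. We also regard $G$ as a function on $\mathbb T:=\mathbb R/2\pi\mathbb Z$. For a measure $\mu$ on $\mathbb T$, the vector $\int G\,d\mu$ lists the Fourier coefficients of $\mu$ with nonzero weights.

We shall also use three published theorems.

* **Jankov–von Neumann** [7, Theorem 18.1]. Let $P$ be a Polish space. A Borel subset of $[0,1]\times P$ with a nonempty section over every $t$ contains the graph of a Lebesgue measurable map.
* **Bourgain–Fremlin–Talagrand** [1]. A pointwise compact set of functions of the first Baire class on a Polish space is a *Fréchet–Urysohn* space. That is, every point in the closure of a subset is the limit of a sequence from that subset.
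* **Pol** [14]. If $(B_{X^*},w^*)$ is Fréchet–Urysohn, then $X$ has *property (C)*. That is, a family of closed convex subsets of $X$ has a common point whenever each countable subfamily has one.

## 3. Proof of Theorem 1.1

Choose $e\in X$ and $\ell\in X^*$ with $\|e\|=\|\ell\|=\ell(e)=1$. The kernel of $\ell$ contains $\ell^1(\mathfrak c)$. Indeed, let $(y_i)$ be equivalent to the unit vector basis of $\ell^1(\mathfrak c)$. If some $\ell(y_{i_0})\ne0$, replace this family by the vectors $y_i-\ell(y_i)\ell(y_{i_0})^{-1}y_{i_0}$ with $i\ne i_0$.

After rescaling and reindexing, we obtain a closed subspace $Z\subseteq\ker\ell$ generated by vectors
$$z_{t,j}\in B_X\qquad(t\in\mathbb T,\ 0\le j\le m-1)$$
that are equivalent to the unit vector basis of $\ell^1(\mathbb T\times\{0,\dots,m-1\})$. Each derivative of $G$ is bounded. Hence there is a bounded operator
$$S:Z\to H,\qquad Sz_{t,j}=G^{(j)}(t).$$

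**Lemma 3.1.** *If $z\in Z$ and $h\in L^2(\mathbb T)$ satisfy $Sz=\int_{\mathbb T}h(t)G(t)\,dt$, then $z=0$ and $h=0$.*

**Proof.** Write $z=\sum a_{t,j}z_{t,j}$ with $\sum|a_{t,j}|<\infty$, and let $\mu_j:=\sum_ta_{t,j}\delta_t$. These are finite, purely atomic measures. Comparing coordinates gives
$$\sum_{j=0}^{m-1}(in)^j\int e^{int}\,d\mu_j(t)=\int e^{int}h(t)\,dt\qquad(n\in\mathbb Z).$$
Suppose that $z\ne0$, and let $J$ be the largest index with $\mu_J\neq0$. For $n\ne0$, divide the identity by $(in)^J$. The terms with $j<J$ become $O(1/|n|)$, and the right side remains square summable. So the Fourier coefficients of $\mu_J$ are square summable, and $\mu_J$ is absolutely continuous. This is impossible for a nonzero atomic measure. Therefore $z=0$, and then $h=0$. □

**Proof of Theorem 1.1.** The subspace $N:=\{(z,-Sz):z\in Z\}$ of $X\oplus H$ is closed. Let $Y:=(X\oplus H)/N$, with quotient map $Q$. Define
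$$\Phi(s):=\int_0^s\big(G(t)-G(0)\big)\,dt,\qquad F(x):=Q\big(x-\xi e,\ \Phi(\ell(x))\big).$$
The map $F$ is entire. Since $\Phi(0)=\Phi'(0)=0$, the operator $A=F'(0)$ is given by $Ad=Q(d,0)$, and $F(0)=-A(\xi e)$. Lemma 3.1 with $h=0$ shows that $S$ is injective, and hence so is $A$. By the definition of $N$,
$$Q(0,y)=Ad\quad\Longleftrightarrow\quad d\in Z\ \text{ and }\ y=Sd. \tag{3.1}$$

Let $x\in X$ and $s:=\ell(x)$, read modulo $2\pi$ when used as an index. By (3.1),
$$F'(x)d=A\big(d+\ell(d)(z_{s,0}-z_{0,0})\big). \tag{3.2}$$
For $z\in\ker\ell$, the operator $d\mapsto d+\ell(d)z$ has the inverse $d\mapsto d-\ell(d)z$. This proves (i).

For $2\le k\le m$, (3.1) also gives
$$F^{(k)}(x)(u_1,\dots,u_k)=\ell(u_1)\cdots\ell(u_k)\,Az_{s,k-1},$$
which proves (ii).

Next, $\Phi(\xi)\notin S(Z)$. Otherwise $\int_0^\xi G=\Phi(\xi)+\xi Sz_{0,0}$ would lie in $S(Z)$, contrary to Lemma 3.1 with $h=1_{[0,\xi]}$.

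If $F(x)=0$, then $z:=x-\xi e$ lies in $Z$ and $\Phi(\ell(x))=-Sz$. As $\ell(z)=0$, we have $\ell(x)=\xi$, a contradiction.

Finally, the first Newton iterate is $x_1=\xi e$. By (3.1), $F(x_1)=Q(0,\Phi(\xi))$ lies outside the range of $A$, which is also the range of $F'(x_1)$. This proves (iii).

By (ii), condition (1.2) holds with $\gamma=1$. Since $\xi$ is arbitrarily small, $\alpha(X)=0$. □

**Remark 3.1.** If $X=\ell^1(\mathfrak c)$, one can take $Z=\ker\ell$. Then $Y$ is isomorphic to the separable Hilbert space $\mathbb R\oplus H$.

**Remark 3.2.** By (3.2), the map $x\mapsto A^{-1}F'(x)$ is nowhere continuous, although $\|A^{-1}F''(x)\|\le1$ everywhere. So (1.2) does not imply a Lipschitz condition on $T_{x_0}^{-1}F'$, and the example is consistent with theorems that assume such a condition.

## 4. Integral inequalities and the proof of Theorem 1.2

We seek conditions under which continuous maps $g:[0,1]\to Y$ and $\rho:[0,1]\to\mathbb R$ satisfy
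$$p(g(t))\le\rho(t)\ \text{ for all }t\qquad\Longrightarrow\qquad p\Big(\int_0^1g\Big)\le\int_0^1\rho. \tag{4.1}$$
If $T_{x_0}$ is surjective, then $p$ is continuous [17], and (4.1) is Jensen's inequality. In general $p$ need not be lower semicontinuous, so one cannot pass to the limit in Riemann sums.

For smooth curves we instead expand the integral in an exact series of point values. The expansion resembles the Euler–Maclaurin formula, but it uses a new mesh for each derivative.

**Proposition 4.1.** *Let $X$ be any Banach space. Suppose that $g$ is $C^\infty$ and that $\sup_tp(\pm g^{(k)}(t))<\infty$ for each $k\ge1$. Then (4.1) holds.*

**Proof.** Let $h\in L^\infty[0,1]$ and $N\in\mathbb N$. Put $I_j:=(\frac{j-1}N,\frac jN]$, and $\tilde h(s):=-\int_{(j-1)/N}^sh$ for $s\in I_j$. For a $C^1$ curve $v$, integration by parts on each $I_j$ gives
$$\int_0^1hv=\sum_{j=1}^N\Big(\int_{I_j}h\Big)v(j/N)+\int_0^1\tilde h\,v',\qquad\|\tilde h\|_\infty\le\frac{\|h\|_\infty}N. \tag{4.2}$$

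For $k\ge1$, let $M_k$ be a common bound for $p(\pm g^{(k)}(t))$ and $\|g^{(k)}(t)\|$. Fix $\varepsilon>0$ and put $h_0:=1$. Given $h_k$, apply (4.2) with $h=h_k$, $v=g^{(k)}$ and $N=N_k$. Call the finite sum $y_k$, and put $h_{k+1}:=\tilde h_k$. We take $N_k$ so large that
$$M_{k+1}\|h_{k+1}\|_\infty\le\varepsilon2^{-k-1}.$$
For $k=0$ we also require $N_0^{-1}\sum_j\rho(j/N_0)\le\int_0^1\rho+\varepsilon$.

For every $n\ge1$,
$$\int_0^1g=\sum_{k<n}y_k+\int_0^1h_ng^{(n)},$$
and the last term has norm at most $\varepsilon2^{-n}$. Thus $\int_0^1g=\sum_{k\ge0}y_k$. By sublinearity, $p(y_0)\le\int_0^1\rho+\varepsilon$, and $p(y_k)\le M_k\|h_k\|_\infty\le\varepsilon2^{-k}$ for $k\ge1$. Lemma 2.1 now gives $p(\int_0^1g)\le\int_0^1\rho+2\varepsilon$. □

For curves that are merely continuous we use a property of the space.

**Definition 4.1.** The space $X$ has the *averaging property* if the following holds for every $M>0$ and every family $(f_i,h_i)_{i\in I}$ in $X^*\times C[0,1]$. If, for each $t\in[0,1]$, the system
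$$f_i(x)\le h_i(t)\qquad(i\in I) \tag{4.3}$$
has a solution in $MB_X$, then some $x\in X$ satisfies $f_i(x)\le\int_0^1h_i$ for all $i\in I$.

The property is invariant under isomorphisms. It also passes to closed subspaces: extend each $f_i$ to the larger space, and add the pairs $(f,0)$ for all $f$ that annihilate the subspace.

**Lemma 4.1.** *If $X$ has the averaging property, then (4.1) holds for all continuous $g$ and $\rho$.*

**Proof.** Fix $\varepsilon>0$. Use the pairs $(y^*\circ A,\ y^*\circ g)$ for $y^*\in C^\circ$, and the pairs $(f,\ \rho+\varepsilon)$ for $f\in B_{X^*}$. Then (4.3) says that $Ax-g(t)\in C$ and $\|x\|\le\rho(t)+\varepsilon$. This system is solvable because $p(g(t))\le\rho(t)$. A solution of the averaged system satisfies $Ax-\int_0^1g\in C$ and $\|x\|\le\int_0^1\rho+\varepsilon$. □

**Proposition 4.2.** *A representable space that does not contain $\ell^1(\mathfrak c)$ has the averaging property.*

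**Proof.** We may assume that $X$ is a closed subspace of $\ell^\infty$ that is analytic in $\mathbb R^{\mathbb N}$. Then $B_X$ is analytic too. So there are a Polish space $P$ and a surjection $\pi:P\to B_X$ with continuous coordinates. Let $D$ be the absolutely convex hull of the coordinate functionals. It is weak\* dense in $B_{X^*}$, and $f\circ\pi$ is continuous for $f\in D$.

*Step 1: $f\circ\pi$ is of the first Baire class for every $f\in B_{X^*}$.* This is essentially the dichotomy of [3]; we include the argument.

Suppose that it fails for some $f$. By Baire's characterization of the first class, there are a nonempty closed set $L\subseteq P$ and numbers $a<b$ such that $L\cap\{f\circ\pi<a\}$ and $L\cap\{f\circ\pi>b\}$ are both dense in $L$.

We construct nonempty relatively open sets $V_s\subseteq L$, indexed by finite binary words, starting with $V_\emptyset=L$. Suppose that the sets with $|s|=n-1$ are given. In each of them choose one point where $f\circ\pi<a$ and one where $f\circ\pi>b$. Some $f_n\in D$ satisfies the same inequalities at these finitely many points. By continuity, the points have relative neighborhoods $V_{s0}$ and $V_{s1}$ such that
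$$f_n\circ\pi<a\ \text{ on }V_{s0},\qquad f_n\circ\pi>b\ \text{ on }V_{s1}.$$
We choose them with closures inside $V_s$, and with diameters at most $2^{-n}$ in a fixed complete metric.

Following a branch, we obtain for each $J\subseteq\mathbb N$ a vector $x_J\in B_X$ with $f_n(x_J)>b$ for $n\in J$ and $f_n(x_J)<a$ for $n\notin J$. Take an independent family of $\mathfrak c$ subsets of $\mathbb N$. Given distinct members $J_1,\dots,J_k$ and real numbers $c_1,\dots,c_k$, choose $n$ that lies in exactly those $J_i$ with $c_i>0$, and $n'$ that lies in exactly the others. Then
$$2\Big\|\sum_ic_ix_{J_i}\Big\|\ge(f_n-f_{n'})\Big(\sum_ic_ix_{J_i}\Big)\ge(b-a)\sum_i|c_i|.$$
So $X$ contains $\ell^1(\mathfrak c)$, a contradiction.

The map $f\mapsto f\circ\pi$ is therefore a homeomorphism of $(B_{X^*},w^*)$ onto a pointwise compact set of functions of the first class. By the Bourgain–Fremlin–Talagrand theorem, $(B_{X^*},w^*)$ is Fréchet–Urysohn.

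*Step 2: countable subsystems.* Let $(f_i,h_i)_{i\in I}$ and $M$ be as in Definition 4.1, and let $I_0\subseteq I$ be countable. By Step 1, the set
$$\{(t,\sigma)\in[0,1]\times P:\ Mf_i(\pi(\sigma))\le h_i(t)\text{ for all }i\in I_0\}$$
is Borel, and its sections are nonempty. Choose a Lebesgue measurable selection $t\mapsto\sigma(t)$. Again by Step 1, the formula
$$z(f):=M\int_0^1f(\pi(\sigma(t)))\,dt\qquad(f\in X^*)$$
defines an element of $X^{**}$.

By dominated convergence, $z$ is weak\* sequentially continuous on $B_{X^*}$. Since this ball is Fréchet–Urysohn, $z$ is weak\* continuous on it. The Banach–Dieudonné theorem gives $z\in X$. By construction, $f_i(z)\le\int_0^1h_i$ for $i\in I_0$.

*Step 3: the whole system.* By Step 2, any countably many of the closed convex sets $\{x:f_i(x)\le\int_0^1h_i\}$ have a common point. By Pol's theorem, all of them do. □

Condition (c) requires a selection lemma. It is a measure-theoretic form of the random-real argument for measurability (cf. [12]), and we prove it directly. We write $\kappa^{<\omega}$ for the set of finite sequences in $\kappa$, $s\beta$ for the sequence $s$ followed by $\beta$, and $b|n:=(b_0,\dots,b_{n-1})$.

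**Lemma 4.2.** *Let $\aleph_0\le\kappa<\operatorname{cov}(\mathcal N)$, and let $(E_s)_{s\in\kappa^{<\omega}}$ be measurable subsets of $[0,1]$. Suppose that for each $t\in[0,1]$ there is $b\in\kappa^\omega$ with $t\in\bigcap_nE_{b|n}$. Then, on a set of full measure, such a sequence $b=b(t)$ can be chosen so that each coordinate $b_n(\cdot)$ is measurable and takes countably many values.*

**Proof.** We define measurable sets $E_s^\delta\subseteq E_s$ for $\delta<\kappa^+$ by recursion, starting with $E_s^0:=E_s$.

Suppose that the sets at stage $\delta$ are given. Let $U_s^\delta$ be a union of countably many of the sets $E^\delta_{s\beta}$, $\beta<\kappa$, with the largest possible measure. Then $E^\delta_{s\beta}\setminus U_s^\delta$ is null for every $\beta$. Put
$$E_s^{\delta+1}:=E_s^\delta\cap U_s^\delta .$$
At a limit stage $\delta$, let $E_s^\delta$ be the intersection of countably many earlier sets $E_s^{\delta'}$ whose measures approach $\inf_{\delta'<\delta}\lambda(E_s^{\delta'})$.

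For each $s$, the function $\delta\mapsto\lambda(E_s^\delta)$ is nonincreasing. It therefore drops between $\delta$ and $\delta+1$ for only countably many $\delta$. There are only $\kappa$ sequences $s$, so at some stage $\delta^*<\kappa^+$ no drop occurs for any of them:
$$\lambda(E_s^{\delta^*}\setminus U_s^{\delta^*})=0\qquad\text{for all }s. \tag{4.4}$$

Let $N$ be the union of the null sets $E^\delta_{s\beta}\setminus U_s^\delta$ over all $s$, all $\beta$ and all $\delta<\delta^*$. There are at most $\kappa$ of them. Suppose that $t\notin N$, and choose $b$ with $t\in\bigcap_nE_{b|n}$. We claim that $t\in\bigcap_nE^\delta_{b|n}$ for all $\delta\le\delta^*$. This follows by induction on $\delta$. Limit stages are immediate. At a successor stage, $t\in E^\delta_{b|(n+1)}\setminus N$ implies $t\in U^\delta_{b|n}$.

Thus the measurable set $[0,1]\setminus E_\emptyset^{\delta^*}$ is covered by $\kappa$ null sets. If it had positive measure, its rational translates would cover almost all of $\mathbb R$, and so $\kappa$ null sets would cover $\mathbb R$. Hence $E_\emptyset^{\delta^*}$ has full measure.

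Now construct $b(t)$ one coordinate at a time. Suppose that $s=b(t)|n$ has been chosen with $t\in E_s^{\delta^*}$. By (4.4), outside a null set, $t$ belongs to one of the countably many sets $E^{\delta^*}_{s\beta}$ that form $U_s^{\delta^*}$. Let $b_n(t)$ be the first such $\beta$ in a fixed enumeration. Only countably many sequences $s$ are ever reached, so only a null set is discarded in total. □

**Proposition 4.3.** *A Banach space generated by fewer than $\operatorname{cov}(\mathcal N)$ weakly compact sets has the averaging property.*

**Proof.** We describe $X$ inside $X^{**}$ as in Talagrand's treatment of weakly compactly generated spaces [20]. Form all finite sums of sets $[-n,n]\cdot W$, where $W$ is a generating set. This gives weakly compact sets $(W_\beta)_{\beta<\kappa}$ with dense union, where $\aleph_0\le\kappa<\operatorname{cov}(\mathcal N)$.

Let $(f_i,h_i)_{i\in I}$ and $M$ be as in Definition 4.1. For $s\in\kappa^{<\omega}$ put
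$$K_s:=MB_{X^{**}}\cap\bigcap_{n<|s|}\big(W_{s_n}+2^{-n}B_{X^{**}}\big),$$
$$E_s:=\{t\in[0,1]:\ \text{some }z\in K_s\text{ satisfies }z(f_i)\le h_i(t)\text{ for all }i\}.$$
The set $K_s$ is weak\* compact. The set $E_s$ is the projection of a closed subset of $[0,1]\times K_s$, so it is compact. Approximating a solution of (4.3) by elements of the sets $W_\beta$ shows that the hypothesis of Lemma 4.2 holds.

Let $b(t)$ be given by that lemma on a set $E$ of full measure. By compactness, for each $t\in E$ there is $z_t\in\bigcap_nK_{b(t)|n}$ with $z_t(f_i)\le h_i(t)$ for all $i$.

Extend the Lebesgue integral to a functional $\Lambda$ of norm one on the space of all bounded functions on $E$. Since $\Lambda(1)=1$, this functional is positive. Define $z\in X^{**}$ by $z(f):=\Lambda(t\mapsto z_t(f))$. Then $z(f_i)\le\int_0^1h_i$ for all $i$, and it remains to show that $z\in X$.

Fix $n$. Choose a finite set $J\subseteq\kappa$ such that $E':=\{t\in E:b_n(t)\in J\}$ has measure at least $1-2^{-n}$. By Krein's theorem, the closed convex hull $W$ of $\{0\}\cup\bigcup_{\beta\in J}W_\beta$ is weakly compact. For $f\in X^*$ we have $\max_Wf\ge0$, and
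$$z_t(f)\le\max_Wf+2^{-n}\|f\|\ \text{ on }E',\qquad z_t(f)\le M\|f\|\ \text{ on }E\setminus E'.$$
Applying $\Lambda$ gives $z(f)\le\max_Wf+(1+M)2^{-n}\|f\|$. By weak\* separation, $z\in W+(1+M)2^{-n}B_{X^{**}}$. Since $n$ is arbitrary, $\operatorname{dist}(z,X)=0$. □

With the integral inequality available, the majorizing argument of [10] can be adapted to nearly shortest steps.

**Proof of Theorem 1.2.** If $\xi=0$, then $0$ belongs to the closed set $\mathfrak D(x_0)$. In that case $x_0$ is a solution and the generated sequence is constant. So assume $\xi>0$, and put $L(t):=2\gamma(1-\gamma t)^{-3}$.

Let $x,x'\in\mathbf B(x_0,R)$ and $x(t):=x+t(x'-x)$. Let $u,v\in X$, and let $w(t)$ be either $1$ or $1-t$. We claim that
$$p\Big(\int_0^1w(t)F''(x(t))(u,v)\,dt\Big)\le\|u\|\|v\|\int_0^1w(t)L(\|x(t)-x_0\|)\,dt. \tag{4.5}$$
By (1.2), this is an instance of (4.1). Under (b) or (c), it follows from Lemma 4.1 together with Proposition 4.2 or 4.3. Under (a), the $k$th derivative of the integrand is
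$$w(t)F^{(k+2)}(x(t))\big((x'-x)^k,u,v\big)+kw'(t)F^{(k+1)}(x(t))\big((x'-x)^{k-1},u,v\big),$$
where an exponent denotes a repeated argument. The segment is compact, so $p$ is bounded on these vectors and on their negatives. Hence Proposition 4.1 applies.

Fix $\theta$ as in the statement. Put $\psi:=\phi_{\theta\gamma,\theta\xi}$, and let $(t_n)$ be its Newton sequence, with limit $r_\theta:=r(\theta\gamma,\theta\xi)<R$. On $[0,r_\theta]$ we have
$$\theta L(t)\le\psi''(t),\qquad 2-(1-\gamma t)^{-2}\ge-\psi'(t)>0. \tag{4.6}$$

We show by induction that $\mathfrak D(x_n)\ne\emptyset$ and that every admissible step satisfies
$$\|d_n\|\le t_{n+1}-t_n. \tag{4.7}$$
An admissible step exists whenever $\mathfrak D(x_n)\neq\emptyset$, because this set is closed and $\theta>1$. For $n=0$ we have $\|\mathfrak D(x_0)\|=\xi$, so $\|d_0\|\le\theta\xi=t_1$.

Let $n\ge1$, and suppose that the claim holds for all smaller indices. Then $\|x_j-x_0\|\le t_j$ for $j\le n$. Put $\Delta:=t_n-t_{n-1}$ and
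$$E:=F'(x_n)-A,\qquad e_n:=F(x_n)-F(x_{n-1})-F'(x_{n-1})d_{n-1}.$$
Inequality (4.5) with $w=1$ gives
$$p(-Eu)\le\big((1-\gamma t_n)^{-2}-1\big)\|u\|\qquad(u\in X).$$
Taylor's formula, (4.5) with $w=1-t$, and (4.6) give
$$\theta\,p(-e_n)\le\|d_{n-1}\|^2\int_0^1(1-t)\psi''(t_{n-1}+t\Delta)\,dt=\frac{\|d_{n-1}\|^2}{\Delta^2}\,\psi(t_n).$$

Since $F(x_n)-e_n\in C$, the set $\mathfrak D(x_n)$ contains every $d$ with $(A+E)d+e_n\in C$. Lemma 2.2 and (4.6) therefore yield
$$\theta\|\mathfrak D(x_n)\|\le\frac{\psi(t_n)}{-\psi'(t_n)}\cdot\frac{\|d_{n-1}\|^2}{\Delta^2}=(t_{n+1}-t_n)\frac{\|d_{n-1}\|^2}{\Delta^2}. \tag{4.8}$$
As $\|d_{n-1}\|\le\Delta$, this completes the induction.

By (4.7), the sequence $(x_n)$ converges to some $x^*$ with $\|x_n-x^*\|\le r_\theta-t_n$. In particular $x^*\in\mathbf B(x_0,R)$. Letting $n\to\infty$ in $F(x_n)+F'(x_n)d_n\in C$ gives $F(x^*)\in C$. The estimates (1.3) now follow from (4.8) and Lemma 2.3.

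Every $\theta>1$ close enough to $1$ is allowed, and $r_\theta\to r(\gamma,\xi)$ as $\theta\downarrow1$. This gives the distance bound. □

**Proof of Corollary 1.2.** It suffices to prove that
$$\|T_{x_0}^{-1}F^{(k)}(x)\|\le\frac{k!\,\gamma^{k-1}}{(1-\gamma\|x-x_0\|)^{k+1}}\qquad(k\ge2,\ x\in\mathbf B(x_0,R)), \tag{4.9}$$
since this implies both (1.2) and (a). The estimate is [10, (4.12)]. We give a short proof that is valid in every Banach space.

Put $v:=x-x_0$, take $u_1,\dots,u_k\in B_X$, and set
$$c_j:=\frac1{j!}F^{(k+j)}(x_0)(v^j,u_1,\dots,u_k),\qquad a_j:=\frac{(k+j)!}{j!}\gamma^{k+j-1}\|v\|^j.$$
Then $p(\pm c_j)\le a_j$, and $\sum_ja_j$ equals the right side of (4.9).

For $y^*\in C^\circ$, it follows that $|y^*(c_j)|\le\|y^*\circ A\|\,a_j$. Hence $\sum_jy^*(c_j)t^j$ has radius of convergence greater than $1$. By the identity theorem along the segment $[x_0,x]$,
$$y^*\big(F^{(k)}(x)(u_1,\dots,u_k)\big)=\sum_jy^*(c_j).$$
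Given $\varepsilon>0$, choose $d_j$ with $Ad_j-c_j\in C$ and $\sum_j\|d_j\|\le\sum_ja_j+\varepsilon$. Put $d:=\sum_jd_j$. Every $y^*\in C^\circ$ is then nonpositive at $Ad-F^{(k)}(x)(u_1,\dots,u_k)$, so this vector lies in $C$. This proves (4.9). The last assertion of the corollary follows from Lemma 2.3. □

## 5. Triangular systems and the proof of Theorem 1.3

Let $\kappa:=\operatorname{cov}(\mathcal N)$, and let $(u_\beta),(f_\delta)$ be a triangular system of length $\kappa$ in $X$. Put
$$M:=\sup_\beta\|u_\beta\|,\qquad \ell:=f_0,\qquad Va:=\sum_{\beta<\kappa}a_\beta u_\beta\quad(a\in\ell^1(\kappa)).$$
Thus $\ell(Va)=\sum_\beta a_\beta$. The operator $V$ need not be an embedding, but it reflects convergence on the positive cone.

**Lemma 5.1.** *If the vectors $a^n\in\ell^1(\kappa)$ are nonnegative and $(Va^n)$ converges in $X$, then $(a^n)$ converges in $\ell^1(\kappa)$.*

**Proof.** For $\delta\le\kappa$ put $\tau_n(\delta):=\sum_{\beta\ge\delta}a_\beta^n$. Each $\tau_n$ is continuous on the ordinal interval $[0,\kappa]$. We have $\tau_n(\kappa)=0$, and $\tau_n(\delta)=f_\delta(Va^n)$ for $\delta<\kappa$. Since $(f_\delta)$ is bounded, $\tau_n$ converges uniformly to a continuous function $\tau$.

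Put $a_\beta:=\tau(\beta)-\tau(\beta+1)=\lim_na_\beta^n\ge0$. Transfinite induction, using the continuity of $\tau$ at limit ordinals, gives
$$\sum_{\beta<\delta}a_\beta=\tau(0)-\tau(\delta)\qquad(\delta\le\kappa).$$
Hence $\|a\|_1=\tau(0)=\lim_n\|a^n\|_1$. In $\ell^1(\kappa)$, coordinatewise convergence together with convergence of the norms implies norm convergence. □

Cover $\mathbb T$ by null sets $N_\beta$, $\beta<\kappa$. For each $\beta$ and each $k\in\mathbb N$, cover $N_\beta$ by closed arcs $I_{\beta,k,j}$, $j\in\mathbb N$, of total length at most $2^{-k}$. For $t\in\mathbb T$ choose $\beta(t)$ with $t\in N_{\beta(t)}$, and then $j_k(t)$ with $t\in I_{\beta(t),k,j_k(t)}$.

Using a fixed bijection between $\kappa$ and $\kappa\times\mathbb N\times\mathbb N$, label the unit vectors of $\ell^1(\kappa)$ as $e_{\beta,k,j}$. Define
$$a(t):=\sum_{k\ge1}2^{-k}e_{\beta(t),k,j_k(t)}.$$
Then $a(t)\ge0$, $\|a(t)\|_1=\ell(Va(t))=1$, and $\|Va(t)\|\le M$.

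With $G$ as in (2.1), let $K\subseteq X\times H$ be the closed convex cone generated by the vectors
$$(Va(t),\,G(t))\quad\text{and}\quad(0,\,-G(t))\qquad(t\in\mathbb T).$$

**Lemma 5.2.** *If $x\in X$, $0\le h\in L^1(\mathbb T)$ and $\big(x,\int_{\mathbb T}hG\big)\in K$, then $h=0$.*

**Proof.** By the definition of $K$, there are finitely supported nonnegative measures $\mu_n,\nu_n$ on $\mathbb T$ such that, with $a^n:=\sum_t\mu_n(\{t\})a(t)$,
$$Va^n\to x,\qquad\int G\,d(\mu_n-\nu_n)\to\int_{\mathbb T}hG .$$
By Lemma 5.1, $(a^n)$ converges in $\ell^1(\kappa)$. In particular, the masses $\mu_n(\mathbb T)=\|a^n\|_1$ are bounded. The zeroth coordinate of $G$ then shows that the masses $\nu_n(\mathbb T)$ are bounded too. All Fourier coefficients converge, so $\mu_n-\nu_n\to h\,dt$ in the weak\* topology of measures.

Fix $\varepsilon>0$. A convergent sequence in $\ell^1(\kappa)$ has uniformly small mass outside a suitable finite set of coordinates. So there is a finite set $B\subseteq\kappa$ such that, for all $n$,
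$$\mu_n\{t:\beta(t)\notin B\}=\sum_{\beta\notin B}\sum_{k,j}a^n_{\beta,k,j}\le\varepsilon .$$
Now fix $k$ with $|B|\,2^{-k}\le\varepsilon$. For the same reason there is $J\in\mathbb N$ such that, for all $n$,
$$\mu_n\{t:j_k(t)>J\}=2^k\sum_\beta\sum_{j>J}a^n_{\beta,k,j}\le\varepsilon .$$
The closed set $D:=\bigcup_{\beta\in B,\ j\le J}I_{\beta,k,j}$ has length at most $\varepsilon$, and $\mu_n(\mathbb T\setminus D)\le2\varepsilon$ for all $n$.

Let $\chi$ be continuous with $0\le\chi\le1_{\mathbb T\setminus D}$. Then
$$\int_{\mathbb T}\chi h=\lim_n\int\chi\,d(\mu_n-\nu_n)\le2\varepsilon .$$
Taking the supremum over $\chi$ gives $\int_{\mathbb T}h\le2\varepsilon+\int_Dh$. Since $\lambda(D)\le\varepsilon$, the right side tends to $0$ with $\varepsilon$. □

**Proof of Theorem 1.3.** Let $Y:=\mathbb R\times X\times H$, $C:=[0,\infty)\times K$ and $x_0:=0$. For $\sigma>0$ define the entire map
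$$F(x):=\big(\ell(x)-\sigma,\ x,\ \Psi(\ell(x))\big),\qquad\Psi(s):=\int_0^s(s-t)G(t)\,dt .$$
Then $F(0)=(-\sigma,0,0)$ and $Ad=(\ell(d),d,0)$.

The vector $(Va(t),0)$ is the sum of two generators of $K$. So $d=\sigma Va(t)$ satisfies $F(0)+Ad\in C$, and therefore $\xi\le\sigma M$.

Taking $d=0$ and $d=Va(t)$, respectively, gives
$$p(0,0,G(t))=0,\qquad p(0,0,-G(t))\le M .$$
Since $F''(x)(u,v)=\ell(u)\ell(v)\,(0,0,G(\ell(x)))$, we obtain
$$\|T_0^{-1}F''(x)\|\le M\|\ell\|^2\qquad\text{for all }x\in X.$$
Thus (1.2) holds with $\gamma:=M\|\ell\|^2/2$. This number does not depend on $\sigma$, so $\gamma\xi\to0$ as $\sigma\to0$.

Suppose that $F(x)\in C$. Then $s:=\ell(x)\ge\sigma>0$ and $(x,\Psi(s))\in K$. But $\Psi(s)=\int_{\mathbb T}hG$, where $h$ is the $2\pi$-periodization of $t\mapsto(s-t)1_{[0,s]}(t)$. This function is integrable, nonnegative and nonzero, which contradicts Lemma 5.2. So (1.1) has no solution, and $\alpha(X)=0$. □

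**Proof of Corollary 1.1.** If $X$ satisfies (b) or (c), then Theorem 1.2 with $R=1/\gamma$ and Remark 2.1 give $\alpha(X)=3-2\sqrt2$.

(i) The first assertion follows from this observation and Theorem 1.1.

Now let $E$ be separable. Evaluation on a dense sequence of $B_E$ embeds $E^*$ isometrically in $\ell^\infty$, with an image that is σ-compact in $\mathbb R^{\mathbb N}$. So $E^*$ is representable.

If $E$ contains $\ell^1$, then $E^*$ has $\ell^\infty$ as a quotient. A copy of $\ell^1(\mathfrak c)$ in $\ell^\infty$ then lifts to $E^*$.

If $E$ does not contain $\ell^1$, then $E^{**}$ has cardinality $\mathfrak c$ by the Odell–Rosenthal theorem [13]. In that case $E^*$ cannot contain $\ell^1(\mathfrak c)$, whose dual has cardinality $2^{\mathfrak c}$.

(ii) A space of density less than $\operatorname{cov}(\mathcal N)$ satisfies (c), since singletons are weakly compact. Both $\ell^1(\kappa)$ and $C[0,\kappa]$ have density $\kappa$.

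Both spaces also have triangular systems of length $\kappa$. In $\ell^1(\kappa)$ take $u_\beta=e_\beta$ and $f_\delta=1_{[\delta,\kappa)}$. In $C[0,\kappa]$ take $u_\beta=1_{[0,\beta]}$, and let $f_\delta$ be evaluation at $\delta$. If $\kappa\ge\operatorname{cov}(\mathcal N)$, Theorem 1.3 applies to an initial segment of the system.

(iii) The continuum hypothesis gives $\operatorname{cov}(\mathcal N)=\aleph_1$. Martin's axiom with $\mathfrak c>\aleph_1$ gives $\operatorname{cov}(\mathcal N)>\aleph_1$ [12]. Each is consistent relative to ZFC, so the assertion follows from (ii). □

**Remark 5.1.** The spaces $C[0,\kappa]$ are Asplund spaces and contain no copy of $\ell^1$. Hence representability cannot be omitted from (b), and the Asplund property cannot replace reflexivity in [10, Theorem 1.1], even for solvability.

**Remark 5.2.** The examples of Theorem 1.3 use a nontrivial cone. For equations alone, Theorems 1.1 and 1.2 place the least density of a counterexample between $\operatorname{cov}(\mathcal N)$ and $\mathfrak c$, and we have not determined its exact value. We also leave open whether $\alpha(X)\in\{0,\,3-2\sqrt2\}$ for every Banach space.

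## References

[1] J. Bourgain, D.H. Fremlin, M. Talagrand, Pointwise compact sets of Baire-measurable functions, Amer. J. Math. 100 (1978) 845–886.

[2] O.P. Ferreira, A robust semi-local convergence analysis of Newton's method for cone inclusion problems in Banach spaces under affine invariant majorant condition, arXiv:1403.2462.

[3] G. Godefroy, M. Talagrand, Espaces de Banach représentables, Israel J. Math. 41 (1982) 321–330.

[4] R.C. James, Characterizations of reflexivity, Studia Math. 23 (1964) 205–216.

[5] M.I. Kadets, V.M. Kadets, Series in Banach Spaces: Conditional and Unconditional Convergence, Birkhäuser, Basel, 1997.

[6] V. Kadets, B. Shumyatskiy, R. Shvidkoy, L. Tseytlin, K. Zheltukhin, Some remarks on vector-valued integration, arXiv:math/9903103.

[7] A.S. Kechris, Classical Descriptive Set Theory, Springer, New York, 1995.

[8] C. Li, K.F. Ng, Convergence analysis of the Gauss–Newton method for convex inclusion and convex-composite optimization problems, J. Math. Anal. Appl. 389 (2012) 469–485.

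[9] C. Li, K.F. Ng, Approximate solutions for abstract inequality systems, SIAM J. Optim. 23 (2013) 1237–1256.

[10] C. Li, K.F. Ng, Extended Newton methods for conic inequalities: Approximate solutions and the extended Smale α-theory, J. Math. Anal. Appl. 440 (2016) 636–660.

[11] C. Li, K.F. Ng, Quantitative analysis for perturbed abstract inequality systems in Banach spaces, SIAM J. Optim. 28 (2018) 2872–2901.

[12] D.A. Martin, R.M. Solovay, Internal Cohen extensions, Ann. Math. Logic 2 (1970) 143–178.

[13] E. Odell, H.P. Rosenthal, A double-dual characterization of separable Banach spaces containing $\ell^1$, Israel J. Math. 20 (1975) 375–384.

[14] R. Pol, On a question of H.H. Corson and some related problems, Fund. Math. 109 (1980) 143–154.

[15] V. Pták, Biorthogonal systems and reflexivity of Banach spaces, Czechoslovak Math. J. 9 (1959) 319–326.

[16] S.M. Robinson, Extension of Newton's method to nonlinear functions with values in a cone, Numer. Math. 19 (1972) 341–347.

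[17] S.M. Robinson, Normed convex processes, Trans. Amer. Math. Soc. 174 (1972) 127–140.

[18] J. Rodríguez, On integration in Banach spaces and total sets, arXiv:1806.10049.

[19] S. Smale, Newton's method estimates from data at one point, in: The Merging of Disciplines: New Directions in Pure, Applied and Computational Mathematics, Springer, New York, 1986, pp. 185–196.

[20] M. Talagrand, Espaces de Banach faiblement $\mathcal K$-analytiques, Ann. of Math. 110 (1979) 407–438.

[21] J. Wang, M. Ye, S.-M. Guu, C. Li, Error bounds for approximate solutions of abstract inequality systems and infinite systems of inequalities on Banach spaces, Set-Valued Var. Anal. 30 (2022).

[22] X.H. Wang, Convergence of Newton's method and inverse function theorem in Banach space, Math. Comp. 68 (1999) 169–186.

[23] X.H. Wang, D.F. Han, On dominating sequence method in the point estimate and Smale theorem, Sci. China Ser. A 33 (1990) 135–144.

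[24] X.H. Wang, D.F. Han, Criterion α and Newton's method, Chin. J. Numer. Appl. Math. 19 (1997) 96–105.
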